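# Robust frontier estimation from noisy data: a short proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic frontier model, the production function is the endpoint of a distribution observed with additive noise. Daouia, Florens and Simar (2020) estimate it by inserting a Tikhonov estimate of a survival function into an expected maximum of order $m$. They assume conditionally independent noise with a known square-integrable density, a source condition of order $\beta\in(0,2]$ and a polynomial tail of order $\rho_x$. For balanced tuning parameters, they obtain a quadratic risk of order $n^{-\beta/((\beta+1)(1+\rho_x))}$. A short, self-contained proof of this result is given, together with the rates for the survival function and the partial frontier. It rests on two facts: the Tikhonov estimator is a sample mean of bounded vectors, and the order-$m$ frontier is a Lipschitz functional. All bounds hold in finite samples with explicit constants. The restriction of the survival estimate to $[0,1]$, which the original proof takes for granted, is enforced by truncation.

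*Keywords:* Deconvolution, Finite-sample bound, Order-$m$ frontier, Stochastic frontier, Tikhonov regularization.

*JEL:* C13, C14

## 1. Introduction

### 1.1. Frontier estimation without noise

Let a firm turn inputs $X\in\mathbb R_+^p$ into an output $Y\geqslant0$. Fix an input level $x$ with $F_X(x):=\mathbb P(X\leqslant x)>0$, and let

$$S(y)=\mathbb P(Y>y,\ X\leqslant x),\qquad y\geqslant0,$$

be the survival function of $Y^x=Y\mathbb 1(X\leqslant x)$. The production frontier at $x$ is the endpoint $\varphi(x)=\sup\{y:S(y)>0\}$, assumed positive and finite.

Estimating an endpoint by a sample maximum is sensitive to outliers. For this reason Cazals *et al.* (2002) introduced partial frontiers, based on the expected maximum of $m$ outputs. The unconditional version, due to Daouia *et al.* (2021), is

$$\varphi_m(x)=\int_0^{\varphi(x)}\big\{1-[1-S(y)]^m\big\}\,dy. \tag{1}$$

We use this formula for all real $m\geqslant1$.

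### 1.2. Frontier estimation with noise

Suppose now that only $X$ and $Z=Y+\varepsilon$ are observed. Recovering $S$ is then an ill-posed problem. Daouia, Florens and Simar (2020), hereafter DFS, treat it by Tikhonov regularization, in the spirit of Carrasco and Florens (2011). Their Theorem 1 bounds the quadratic risk for $S$, and their Theorem 3 carries the bound over to $\varphi_m(x)$. These lead to their main result, Theorem 5, on the full frontier $\varphi(x)$. We prove all three. Their two results on asymptotic normality play no part in these rates and are not considered here.

The proof of DFS, the only one known to us, has three technical steps. We replace each by an elementary inequality.

- For the variance, DFS use the Gaussian limit of an empirical process, the finite trace of its covariance operator and a singular value decomposition. We write the estimator as a mean of $n$ one-observation estimators, and bound each directly from its normal equation.
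- For the partial frontier, they use a second-order Taylor expansion, whose remainder imposes a growth condition on $m$. We use a Lipschitz bound, valid for every $m$.
- For the gap $\varphi(x)-\varphi_m(x)$, they use the limit law of the sample maximum and the convergence of its moments [Daouia *et al.* (2010)]. We use $1-s\leqslant e^{-s}$.

The inequalities themselves are standard. In particular, the bias bound and the stability constant $1/(2\sqrt\alpha)$ are classical [see Groetsch (1984) and Engl *et al.* (1996)], and our bias calculation is that of DFS written without coordinates. Tikhonov regularization under a second-moment bound on the data error appears in Bissantz *et al.* (2004). Means of bounded Hilbert-valued variables are a familiar tool in learning theory [see Smale and Zhou (2007)]. A variational route to the deterministic rates for $\beta\leqslant1$ is reviewed in Andreev *et al.* (2015, Section 3). Our contribution is to show that such elementary tools give the whole frontier theorem.

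Section 2 sets out the assumptions and the estimator. Sections 3 and 4 state the bounds for the survival function and the frontiers, and Section 5 concludes. The complete proof is in Appendix A.1.

## 2. Deconvolution and regularization

Let $(X_j,Y_j,\varepsilon_j)$, $j=1,\ldots,n$, be independent copies of $(X,Y,\varepsilon)$. The data are the pairs $(X_j,Z_j)$ with $Z_j=Y_j+\varepsilon_j$. We keep the labels of DFS and assume throughout:

**(C.1)** Given $X\leqslant x$, the variables $Y$ and $\varepsilon$ are independent.

**(C.2)** Given $X\leqslant x$, the noise has a known density $f$, with survival function $G$.

**(H.1)** $S\in\mathcal E:=L^2([0,\infty))$.

**(H.2)** $f\in L^2(\mathbb R)$.

### 2.1. The integral equation

Fix a probability measure $w$ on $\mathbb R$ and put $\mathcal F=L^2(\mathbb R,w)$. The norms of $\mathcal E$ and $\mathcal F$ are both written $\|\cdot\|$. Define

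$$(Kg)(z)=\int_0^\infty g(y)f(z-y)\,dy .$$

By Cauchy–Schwarz, $|(Kg)(z)|\leqslant\|f\|_{L^2(\mathbb R)}\|g\|$, so $K:\mathcal E\to\mathcal F$ is bounded. We write $T=K^*K$.

To the $j$th observation we attach the function

$$\eta_j(z)=\mathbb 1(X_j\leqslant x)\,\big[\mathbb 1(Z_j>z)-G(z)\big].$$

It takes values in $[-1,1]$. Since $Y\geqslant0$, conditions **(C.1)** and **(C.2)** give

$$\mathbb E\,\eta_j(z)=\mathbb P(X\leqslant x,\ \varepsilon\leqslant z<Y+\varepsilon)=\int_{-\infty}^zS(z-e)f(e)\,de=(KS)(z).$$

The $\eta_j$ are therefore i.i.d. elements of $\mathcal F$ with

$$\|\eta_j\|\leqslant1,\qquad \mathbb E\,\eta_j=KS. \tag{2}$$

Their mean $\bar\eta=n^{-1}\sum_j\eta_j$ is the function denoted $\widehat S_{n,Z^x}-\widehat S_{n,\varepsilon^x}$ in DFS.

### 2.2. The Tikhonov estimator

For $\alpha>0$, the estimator that DFS analyze and compute is

$$\widehat S^\alpha=(\alpha I+T)^{-1}K^*\bar\eta .$$

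By linearity,

$$\widehat S^\alpha=\frac1n\sum_{j=1}^ng_j,\qquad\text{where}\quad(\alpha I+T)g_j=K^*\eta_j. \tag{3}$$

Thus $g_j$ is the Tikhonov estimator computed from the $j$th observation alone.

## 3. Quadratic risk of the estimated survival function

The bias is governed by the source condition:

**(H.3)** $S=T^{\beta/2}\delta$ for some $\beta\in(0,2]$ and $\delta\in\mathcal E$.

We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

**Theorem 1.** *Under* **(C.1)**, **(C.2)** *and* **(H.1)**–**(H.3)**, *for all $n\geqslant1$ and $\alpha>0$,*

$$\mathbb E\|\widehat S^\alpha-S\|^2\leqslant R_n(\alpha):=\frac1{4n\alpha}+\alpha^\beta\|\delta\|^2 .$$

*If $\alpha\asymp n^{-1/(\beta+1)}$, then $R_n(\alpha)=O\big(n^{-\beta/(\beta+1)}\big)$.*

The first term comes from the fact that every $g_j$ in (3) lies in the ball of radius $1/(2\sqrt\alpha)$, whatever the data.

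**Remark 1.** [Order of $\alpha$] The last assertion is Theorem 1 of DFS. They write $\alpha=O(n^{-1/(\beta+1)})$ for the value that balances squared bias and variance, so the exact order is meant.

## 4. Quadratic risk of the partial and full frontier estimators

### 4.1. The expected maximum output frontier

Fix a finite constant $\tau\geqslant\varphi(x)$. Let $H_m(s)=1-(1-s)^m$ on $[0,1]$, extended by $0$ for $s<0$ and by $1$ for $s>1$. Then $\varphi_m(x)=\int_0^\tau H_m(S(y))\,dy$, and the plug-in estimator is

$$\widehat\varphi^\alpha_m(x)=\int_0^\tau H_m\big(\widehat S^\alpha(y)\big)\,dy. \tag{4}$$

**Remark 2.** [Range of the estimator] Equation (20) of DFS identifies $\widehat S^\alpha$ with the minimizer of the Tikhonov criterion over $[0,1]$-valued functions. Their proofs use both the linear formula and the range $[0,1]$, although the former does not guarantee the latter. Our extension of $H_m$ amounts to truncating $\widehat S^\alpha$ to $[0,1]$. On every sample for which their equation (20) holds, the truncation has no effect and (4) is exactly their estimator (28). Appendix A.2 shows that the linear formula cannot simply be replaced by the constrained minimizer, for which the rate in Theorem 1 can fail.

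**Theorem 2.** *Under the assumptions of Theorem 1, for all $n\geqslant1$, $\alpha>0$ and $m\geqslant1$,*

$$\mathbb E\,|\widehat\varphi^\alpha_m(x)-\varphi_m(x)|^2\leqslant\tau m^2R_n(\alpha).$$

*If $\alpha\asymp n^{-1/(\beta+1)}$, this is $m^2\,O\big(n^{-\beta/(\beta+1)}\big)$, uniformly in $m$.*

This contains both parts of Theorem 3 of DFS, without their condition $m=O(n^{\beta/(2(\beta+1))})$.

### 4.2. The full production frontier

To let $m$ grow, we use the tail condition of DFS:

**(K.3)** There are $\ell_x,\rho_x>0$ such that $S(y)/(\varphi(x)-y)^{\rho_x}\to\ell_x$ as $y\uparrow\varphi(x)$.

Let $c_x$ be the infimum of this ratio over $0\leqslant y<\varphi(x)$.

**Theorem 3.** *Under* **(K.3)** *and the assumptions of Theorem 1, we have $c_x>0$ and, for all $n\geqslant1$, $\alpha>0$ and $m\geqslant1$,*

$$\Big(\mathbb E\,|\widehat\varphi^\alpha_m(x)-\varphi(x)|^2\Big)^{1/2}\leqslant m\sqrt{\tau R_n(\alpha)}+\frac{\Gamma(1+1/\rho_x)}{(c_xm)^{1/\rho_x}}. \tag{5}$$

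*If $\alpha\asymp n^{-1/(\beta+1)}$ and $m\asymp n^{\frac{\beta}{\beta+1}\frac{\rho_x}{2(1+\rho_x)}}$, then*

$$\mathbb E\,|\widehat\varphi^\alpha_m(x)-\varphi(x)|^2=O\Big(n^{-\frac{\beta}{\beta+1}\frac1{1+\rho_x}}\Big).$$

The choice $m=\big(\rho_x^{-1}n^{\beta/(\beta+1)}\big)^{\rho_x/(2(1+\rho_x))}$ gives Theorem 5 of DFS.

**Remark 3.** [Tail condition] The proof uses **(K.3)** only to obtain $c_x>0$. A positive lower limit of the ratio is enough for this. The rate therefore does not require a regularly varying tail, or any limit law for the sample maximum.

## 5. Conclusions

Under the assumptions of DFS, and with the survival estimate truncated to $[0,1]$ in the frontier integral, their three risk bounds hold in finite samples. The only probabilistic input beyond (2) is the formula for the variance of a sample mean. Compactness and injectivity of $K$ are not used. We have not addressed data-driven choices of $\alpha$ and $m$, or an unknown noise variance.

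## Appendix

Section A.1 proves Theorems 1–3. Section A.2 supports Remark 2 and is not needed for those proofs.

### A.1. Proofs

We use one property of the functional calculus that defines $T^{\beta/2}$: for a bounded, nonnegative, self-adjoint $T$ and a continuous function $h$, we have $\|h(T)\|\leqslant\sup_{t\geqslant0}|h(t)|$.

**Proof of Theorem 1.** The $g_j$ in (3) are i.i.d., so

$$\mathbb E\|\widehat S^\alpha-S\|^2\leqslant\frac1n\,\mathbb E\|g_1\|^2+\|\mathbb Eg_1-S\|^2 .$$

*(i) Variance term.* Take the scalar product of $(\alpha I+T)g_1=K^*\eta_1$ with $g_1$. Since $\|\eta_1\|\leqslant1$,

$$\alpha\|g_1\|^2=\langle\eta_1,Kg_1\rangle-\|Kg_1\|^2\leqslant\|Kg_1\|-\|Kg_1\|^2\leqslant\tfrac14. \tag{A.1}$$

*(ii) Bias term.* By (2), $\mathbb Eg_1=(\alpha I+T)^{-1}TS$. Hence, by **(H.3)**,

$$S-\mathbb Eg_1=\alpha(\alpha I+T)^{-1}T^{\beta/2}\delta. \tag{A.2}$$

For $t\geqslant0$ and $0<\theta\leqslant1$ we have $\alpha^{1-\theta}t^\theta\leqslant\max(\alpha,t)\leqslant\alpha+t$, so that

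$$\frac{\alpha t^\theta}{\alpha+t}\leqslant\alpha^\theta. \tag{A.3}$$

Taking $\theta=\beta/2$ gives $\|S-\mathbb Eg_1\|\leqslant\alpha^{\beta/2}\|\delta\|$. ■

**Proof of Theorem 2.** The function $H_m$ is $m$-Lipschitz on $\mathbb R$. By Cauchy–Schwarz,

$$|\widehat\varphi^\alpha_m(x)-\varphi_m(x)|\leqslant m\int_0^\tau|\widehat S^\alpha(y)-S(y)|\,dy\leqslant m\sqrt\tau\,\|\widehat S^\alpha-S\|.$$

Square, take expectations and apply Theorem 1. ■

**Proof of Theorem 3.** The ratio in **(K.3)** is at least $\ell_x/2$ on some interval $[y_0,\varphi(x))$. On $[0,y_0]$ it is at least $S(y_0)/\varphi(x)^{\rho_x}>0$, because $S$ is nonincreasing. Thus $c_x>0$. By (1) and $1-s\leqslant e^{-s}$,

$$0\leqslant\varphi(x)-\varphi_m(x)=\int_0^{\varphi(x)}[1-S(y)]^m\,dy\leqslant\int_0^\infty e^{-mc_xt^{\rho_x}}\,dt=\frac{\Gamma(1+1/\rho_x)}{(c_xm)^{1/\rho_x}} .$$

Theorem 2 and the triangle inequality in $L^2(\mathbb P)$ now give (5).

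Finally, put $r_n=n^{-\beta/(2(\beta+1))}$. The stated choices give $\sqrt{R_n(\alpha)}=O(r_n)$ and $m\asymp r_n^{-\rho_x/(1+\rho_x)}$. Both terms in (5) are then $O\big(r_n^{1/(1+\rho_x)}\big)$, and squaring gives the rate. ■

### A.2. The constrained minimizer

Let $\widetilde S^\alpha$ minimize $J(g)=\|Kg-\bar\eta\|^2+\alpha\|g\|^2$ over the closed convex set $C=\{g\in\mathcal E:0\leqslant g\leqslant1\}$. We show that all three rates also hold for this estimator when $\beta\leqslant1$, and that the rate in Theorem 1 can fail for it when $\beta=2$. We make no claim about its frontier risk for $\beta>1$.

**The case $\beta\leqslant1$.** We use the projection device from constrained Tikhonov regularization [see Neubauer (1988)]. Define the Hilbert norm $|g|_\alpha^2=\|g\|^2+\alpha^{-1}\|Kg\|^2$. Since $J(g)=J(\widehat S^\alpha)+\alpha|g-\widehat S^\alpha|_\alpha^2$, the function $\widetilde S^\alpha$ is the projection of $\widehat S^\alpha$ onto $C$ in this norm. As $S\in C$,

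$$\|\widetilde S^\alpha-S\|\leqslant|\widetilde S^\alpha-S|_\alpha\leqslant|\widehat S^\alpha-S|_\alpha .$$

By (A.1), $\alpha|g_1|_\alpha^2\leqslant\|Kg_1\|\leqslant\sqrt\alpha\,|g_1|_\alpha$, so $|g_1|^2_\alpha\leqslant1/\alpha$. By (A.2), and (A.3) with $\theta=\beta$,

$$|S-\mathbb Eg_1|_\alpha^2=\big\langle\alpha(\alpha I+T)^{-1}T^\beta\delta,\delta\big\rangle\leqslant\alpha^\beta\|\delta\|^2 .$$

The bias–variance decomposition in this norm gives $\mathbb E\|\widetilde S^\alpha-S\|^2\leqslant4R_n(\alpha)$. The proofs of Theorems 2 and 3 then apply with $4R_n(\alpha)$ in place of $R_n(\alpha)$.

**An example with $\beta=2$.** Take $X,Y,\varepsilon$ independent, with $F_X(x)=1/2$ and $\varepsilon$ uniform on $[0,1]$. Let $w$ be uniform on $[0,2]$, and choose the law of $Y$ so that

$$S(y)=\tfrac14(1+\cos\pi y)\,\mathbb 1(y\leqslant1).$$

Then **(K.3)** holds with $\rho_x=2$. For $u\in\mathcal E$, put $V(t)=\int_0^tu$. For $t\in[0,1]$ we have $Ku(t)=V(t)$ and $Ku(1+t)=V(1+t)-V(t)$. Also $K^*\psi(y)=\frac12\int_{[y,y+1]\cap[0,2]}\psi$. Therefore

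$$2\,Tu(y)=\int_y^1V(t)\,dt+\int_0^y[V(1+t)-V(t)]\,dt,\qquad0\leqslant y\leqslant1. \tag{A.4}$$

Let $\delta$ have primitive $\frac\pi2|\sin\pi t|\,\mathbb 1(t\leqslant2)$. Then $K\delta(z)$ equals $\frac\pi2\sin\pi z$ on $[0,1]$ and vanishes on $[1,2]$. Hence $T\delta=S$, which is **(H.3)** with $\beta=2$.

Take $\alpha\asymp n^{-1/3}$ and suppose that the rate of Theorem 1 holds for $\widetilde S^\alpha$, that is, $\mathbb E\|\widetilde S^\alpha-S\|^2=O(\alpha^2)$. Put $u_n=(\widetilde S^\alpha-S)/\alpha$ and $\xi_n=\bar\eta-KS$. By (2), $\mathbb E\|\xi_n\|^2\leqslant1/n$, so $\|u_n\|^2+n\|\xi_n\|^2$ has bounded expectation. For each $n$, fix a sample at which this quantity does not exceed its expectation.

For these samples, $u_n$ is bounded and $\|\xi_n\|/\alpha\to0$. Along a subsequence, $u_n$ converges weakly to some $u$, while $\widetilde S^\alpha\to S$ and $K^*\xi_n/\alpha\to0$ almost everywhere. Each $u_n$ is nonnegative on $(1,\infty)$, hence so is $u$.

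The first-order condition for minimizing $J$ gives

$$\widetilde S^\alpha+Tu_n-K^*\xi_n/\alpha=0\qquad\text{a.e. on }\{0<\widetilde S^\alpha<1\}.$$

On $(0,1)$ we have $0<S<1$, and $Tu_n\to Tu$ pointwise by (A.4) and weak convergence. It follows that $Tu=-S$ almost everywhere on $(0,1)$, and by continuity on all of $[0,1]$.

Differentiating (A.4) at $y=0$ gives $V(1)=-2S'(0)=0$, so $V\geqslant0$ on $[1,2]$. But adding (A.4) at $y=0$ and $y=1$ gives

$$\int_1^2V(t)\,dt=-2[S(0)+S(1)]=-1,$$

a contradiction. ■
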